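# A SHORT PROOF OF THE OPTIMIZATION GUARANTEE FOR UNFOLDED ISTA AND ADMM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unfolded ISTA and ADMM networks are trainable solvers for linear inverse problems. Pu, Eldar and Rodrigues stated that gradient descent drives their training loss to zero at a linear rate when the sample number is below a threshold set by the network Hessian. We give a short, self-contained proof for activations with bounded first and second derivatives. We make explicit two conditions of the underlying Polyak-Łojasiewicz\* (PL\*) framework, without which the statement fails: the initial tangent kernel is positive definite, and the parameter ball is large enough for the initial loss. The Hessian bound, which is the laborious part of the existing analysis, follows for both networks from three elementary rules for one scalar quantity. With fan-in normalization, bounded inputs and Gaussian initialization, it has the announced orders in the network size with high probability.

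***Index Terms*—** Algorithm unfolding, gradient descent, Hessian bound, PL\* condition

## 1. INTRODUCTION

An inverse problem can be attacked with an iterative algorithm built on a model, with a network learned from data, or with a mixture of both. Algorithm unfolding [1] is such a mixture: it turns a few iterations of a solver into trainable layers. Standard examples come from the iterative soft thresholding algorithm (ISTA) [2] and the alternating direction method of multipliers (ADMM) [3].

Training these networks is a nonconvex problem. Liu, Zhu and Belkin [4, 5] analyzed problems of this kind by showing that a small Hessian keeps the tangent kernel nondegenerate on a ball, which yields the PL\* condition. On this basis, Pu, Eldar and Rodrigues [6, Theorem 1] announced a sample threshold for unfolded ISTA and ADMM, omitting the proof. The detailed treatment we know is that of Shah et al. [7]. It bounds the Hessians of the two networks at Gaussian initialization by the tensor-norm method of [5], and then applies a vector-valued extension of [4].

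In this paper, we prove the theorem of [6] directly, under the kernel and radius conditions (A1)–(A2) below. We restrict the weights to a line and attach one number to each signal in the network. Every operation increases this number by a bounded factor, so the forward, Jacobian and Hessian bounds for both networks come from a single induction. No Hessian blocks, tensor norms or backpropagated vectors appear. The bound is deterministic and controls the whole output vector, with no logarithmic factor. Convergence then follows from one descent inequality. With our explicit constants the guarantee is local, in that it requires a small initial loss.

Several ingredients have precedents. Smoothness constants are propagated through layers in [8, 9], using coupled recursions for several constants, and directional derivatives are propagated through residual networks in [10]. Our simplification is to merge such recursions into the single quantity (8). Preserving the kernel through a Hessian bound is the idea of [4]. The potential function in our convergence argument is due to Oymak and Soltanolkotabi [11]. We prove everything we use from these works.

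Section 2 sets up the networks, and Section 3 contains the complete proof. Section 4 examines the assumptions through examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We wish to recover $x\in\mathbb R^m$ from

$$y=Ax+e\in\mathbb R^n,\qquad n<m. \tag{1}$$

Layer $l=1,\dots,L$ has a weight matrix $W^l=[W_1^l\ \ W_2^l]\in\mathbb R^{m\times(n+m)}$. We write $(g;h)$ for two stacked vectors. Starting from a fixed $z^0$, unfolded ISTA computes

$$z^l=\sigma\big(\alpha W^l(y;z^{l-1})\big). \tag{2}$$

Starting from fixed $z^0,u^0$, unfolded ADMM computes

$$\begin{aligned}x^l&=\alpha W^l(y;\,z^{l-1}+u^{l-1}),\\ z^l&=\sigma(x^l-u^{l-1}),\\ u^l&=u^{l-1}-\gamma(x^l-z^l).\end{aligned} \tag{3}$$

Since (2) is (3) with $\gamma=0$ and $u^0=0$, it suffices to treat (3).

As in [6], $\gamma\ge0$ is fixed and $\sigma$ is a twice differentiable entrywise activation. We assume $|\sigma'|,|\sigma''|\le M$ for some $M\ge1$, which covers tanh and the sigmoid. The output is $f=\rho z^L$; for ADMM we also allow $f=\rho x^L$. The scales $0<\alpha\le1$ and $\rho>0$ are arbitrary, and $\alpha=\rho=1$ gives the networks displayed in [6].

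Let $\mathbf w$ collect all the weights. For samples $(x_p,y_p)$, $p=1,\dots,P$, let $f_p(\mathbf w)$ be the output on input $y_p$. Stack the outputs into $F(\mathbf w)$ and the targets into $X$, and let $J$ be the Jacobian of $F$. The loss and the gradient descent iteration are

$$\mathcal L(\mathbf w)=\tfrac12\|F(\mathbf w)-X\|^2, \tag{4}$$

$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t). \tag{5}$$

Unmarked norms are Euclidean for vectors and spectral for matrices. We work on the ball $\mathcal S=\{\mathbf w:\|\mathbf w-\mathbf w_0\|\le R\}$, with $R>0$.

The initialization assumptions of [6] are deferred to a supplement that was not available to us. We therefore state the two conditions on which the PL\* method of [4] rests:

- **(A1)** $J(\mathbf w_0)J(\mathbf w_0)^T\succeq\lambda_0I$, and $0<\mu<\lambda_0$.
- **(A2)** $R\ge2\sqrt{2\mathcal L(\mathbf w_0)/\mu}$.

Section 4 shows that neither can simply be dropped.

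## 3. OPTIMIZATION GUARANTEES

We first bound the Hessian and then derive the sample threshold.

### 3.1. Convergence guarantees for both networks

We seek a constant $c_H>0$ such that

$$\|\mathbf H(\mathbf w)\|:=\max_p\max_{\|\mathbf v\|=1}\big\|D^2f_p(\mathbf w)[\mathbf v,\mathbf v]\big\|\le c_H\quad\text{on }\mathcal S. \tag{6}$$

This norm dominates the spectral norm of the Hessian of every output coordinate. Put

$$b=\max\{1,\ \alpha\sqrt m\,|\sigma(0)|,\ \alpha\|z^0\|,\ \alpha\|u^0\|,\ \alpha\max_p\|y_p\|\},$$

$$\kappa=\alpha\big(R+\max_l\|W_0^l\|\big),\qquad k=3M(1+\gamma)(3\kappa+7),$$

where $W_0^l$ are the initial weights.

**Lemma 1:** For both networks, (6) holds with

$$c_H=\rho\,b^2k^{2L}. \tag{7}$$

Moreover, $\|Df_p\|\le c_H$ on $\mathcal S$ for every $p$.

*Proof.* Fix a sample, a point $\mathbf w\in\mathcal S$ and a unit vector $\mathbf v$. Regard each signal $h$ in the network as a function of $s$ along the line $\mathbf w+s\mathbf v$. With dots denoting derivatives in $s$, and everything evaluated at $s=0$, define

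$$[h]=\max\{\,b,\ \alpha\|h\|,\ \|\dot h\|,\ \|\ddot h\|^{1/2}\,\}\ \ge1. \tag{8}$$

This quantity obeys three rules.

*(i) Linear operations.* By the triangle inequality, $[g\pm h]$ and $[(g;h)]$ are at most $[g]+[h]$. Also, $[\gamma h]\le(1+\gamma)[h]$.

*(ii) Activation:* $[\sigma(h)]\le2M[h]$. Let $g=\sigma(h)$, and let $\odot$ be the entrywise product. Since $\|\dot h\odot\dot h\|\le\|\dot h\|^2$,

$$\begin{aligned}\alpha\|g\|&\le\alpha\sqrt m\,|\sigma(0)|+M\alpha\|h\|\le2M[h],\\ \|\dot g\|&=\|\sigma'(h)\odot\dot h\|\le M[h],\\ \|\ddot g\|&=\|\sigma'(h)\odot\ddot h+\sigma''(h)\odot\dot h\odot\dot h\|\le2M[h]^2.\end{aligned}$$

*(iii) Weights:* $[\alpha W^lh]\le(\kappa+2)[h]$. Let $g=\alpha W^lh$, and let $V$ be the block of $\mathbf v$ in layer $l$. Since $\|V\|\le1$, $\alpha\|W^l\|\le\kappa$ and $\alpha\le1$,

$$\begin{aligned}\alpha\|g\|&\le\kappa[h],\\ \|\dot g\|&=\|\alpha Vh+\alpha W^l\dot h\|\le(1+\kappa)[h],\\ \|\ddot g\|&=\|2\alpha V\dot h+\alpha W^l\ddot h\|\le(2+\kappa)[h]^2.\end{aligned}$$

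Now suppose that $[y],[z^{l-1}],[u^{l-1}]\le N$. Applying the rules to the three lines of (3) gives

$$[x^l]\le(3\kappa+6)N,\qquad[z^l]\le2M(3\kappa+7)N,$$

$$[u^l]\le N+(1+\gamma)([x^l]+[z^l])\le kN.$$

Thus a layer multiplies the bound by at most $k$. The inputs do not depend on $s$, so $[y]=[z^0]=[u^0]=b$, and hence $[x^L],[z^L]\le bk^L$. It follows that $\|\ddot f\|\le\rho(bk^L)^2=c_H$ and $\|\dot f\|\le\rho bk^L\le c_H$. ∎

To state the main result, let

$$c=\frac{\sqrt{\lambda_0}-\sqrt\mu}{R},\qquad G=\sup_{\mathcal S}\|J\|,\qquad\beta=\sup_{\mathcal S}\max_{\|\mathbf v\|=1}\|D^2F[\mathbf v,\mathbf v]\|.$$

**Theorem 1:** Consider unfolded ISTA or ADMM under (A1) and (A2). Let $c_H>0$ be any constant satisfying (6), such as (7), and suppose that

$$P\le\left(\frac c{c_H}\right)^2. \tag{9}$$

Then the following hold.

- **Existence of a solution:** Some $\mathbf w^*\in\mathcal S$ satisfies $f_p(\mathbf w^*)=x_p$ for all $p$.
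- **Convergence:** If $0<\eta\le1/\big(G^2+\beta\sqrt{2\mathcal L(\mathbf w_0)}\big)$, the iterates (5) stay in $\mathcal S$, converge to such a solution, and satisfy

$$\mathcal L(\mathbf w_t)\le(1-\eta\mu)^t\mathcal L(\mathbf w_0). \tag{10}$$

When $c_H$ is given by (7), every $0<\eta\le1/(2c^2+\mathcal L(\mathbf w_0))$ is admissible.

*Proof. Step 1: the PL\* inequality.* Summing squares over the samples gives $\beta\le\sqrt P\,c_H\le c$. For a fixed vector $r$, the scalar function $\varphi_r=\langle r,F\rangle$ has gradient $J^Tr$. Its Hessian is symmetric with quadratic form $\langle r,D^2F[\mathbf v,\mathbf v]\rangle$, so its norm is at most $\beta\|r\|$ on $\mathcal S$. By the mean value inequality and (A1),

$$\|J(\mathbf w)^Tr\|\ge(\sqrt{\lambda_0}-\beta R)\|r\|\ge\sqrt\mu\,\|r\|,\qquad\mathbf w\in\mathcal S. \tag{11}$$

*Step 2: descent.* By (11), $G^2\ge\mu$, so $0<\eta\mu\le1$. Write $r_t=F(\mathbf w_t)-X$ and $g_t=\nabla\mathcal L(\mathbf w_t)=J(\mathbf w_t)^Tr_t$. We prove (10) by induction, together with

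$$\sum_{j<t}\eta\|g_j\|+\frac2{\sqrt\mu}\|r_t\|\le R. \tag{12}$$

At $t=0$, (10) is trivial and (12) is (A2). Assume both at time $t$. We may also assume $r_t\ne0$, since otherwise the iteration is stationary.

By (12), $\mathbf w_t\in\mathcal S$. The next step has length $\eta\|g_t\|\le\eta G\|r_t\|\le\|r_t\|/\sqrt\mu$, so (12) also gives $\mathbf w_{t+1}\in\mathcal S$. Let $d=F(\mathbf w_{t+1})-F(\mathbf w_t)$. The Lipschitz bound for $F$ and Taylor's inequality for $\varphi_{r_t}$ give

$$\|d\|\le G\eta\|g_t\|,\qquad\langle r_t,d\rangle\le-\eta\|g_t\|^2+\tfrac12\beta\|r_t\|\,\eta^2\|g_t\|^2.$$

Since $\|r_t\|\le\|r_0\|$, we have $\eta(G^2+\beta\|r_t\|)\le1$, and therefore

$$\|r_{t+1}\|^2=\|r_t\|^2+2\langle r_t,d\rangle+\|d\|^2\le\|r_t\|^2-\eta\|g_t\|^2. \tag{13}$$

Together, (11) and (13) give (10) at time $t+1$. They also give

$$\sqrt\mu\,\|r_t\|\,\eta\|g_t\|\le\eta\|g_t\|^2\le\|r_t\|^2-\|r_{t+1}\|^2\le2\|r_t\|\big(\|r_t\|-\|r_{t+1}\|\big).$$

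Dividing by $\sqrt\mu\,\|r_t\|$ shows that the left side of (12) does not increase. This completes the induction.

By (12), the path has length at most $R$, so it converges to some $\mathbf w^*\in\mathcal S$. By (10) and continuity, $\mathcal L(\mathbf w^*)=0$.

Finally, with the choice (7), Lemma 1 gives $G\le\sqrt P\,c_H\le c$. Hence

$$G^2+\beta\sqrt{2\mathcal L(\mathbf w_0)}\le c^2+c\sqrt{2\mathcal L(\mathbf w_0)}\le2c^2+\mathcal L(\mathbf w_0).\qquad∎$$

We make two observations about the constants.

Firstly, $c$ and the last step-size bound are determined by $\lambda_0,\mu,R$ and $\mathcal L(\mathbf w_0)$. For given values of these, they do not depend on $m,n,L$, and the step-size bound is of order $1/\mathcal L(\mathbf w_0)$ for large loss, as in [6]. The shorter argument loses nothing in the threshold. The criterion of [4, Theorem 2] corresponds to the constant $(\lambda_0-\mu)/(2GR)$, which is at most our $c$ because $G\ge\sqrt{\lambda_0}$.

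Secondly, (7) yields the orders announced in [6] under fan-in normalization, in which $W_1^l$ is divided by $\sqrt n$ and $W_2^l$ by $\sqrt m$. This amounts to taking $\alpha=m^{-1/2}$ and replacing $y$ by $\sqrt{m/n}\,y$. If the entries of the original $y_p$ and of $z^0,u^0$ are bounded by $B$, then $b\le\max\{1,|\sigma(0)|,B\}$.

Let the initial weights be independent standard Gaussians. An $N_1\times N_2$ matrix with such entries has norm at most $\sqrt{N_1}+\sqrt{N_2}+\tau$ with probability at least $1-2e^{-\tau^2/2}$ [12, Corollary 5.35]. Taking $\tau=\sqrt m$ gives $\kappa\le4+R$ with probability at least $1-2Le^{-m/2}$. On this event,

$$c_H\le\rho\,C\,c_1^L,\qquad\text{with }C,c_1\text{ independent of }m,n,L.$$

For $\rho=1$, this is at most $C\sqrt{m/n}\,c_1^L$ because $m>n$. That bound has all three announced orders, $O(\sqrt m)$, $O(1/\sqrt n)$ and $O(c_1^L)$. For $\rho=m^{-1/2}$, we obtain the order $m^{-1/2}$ of [7], without logarithms.

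### 3.2. Comparison of the two guarantees

Give both networks the same data, activation, scales, radius, initial weights and $z^0$. In (7), $k$ increases with $\gamma$, and $b$ is nondecreasing in $\|u^0\|$. Since ISTA is the case $\gamma=0$, $u^0=0$,

$$c_{H,\mathrm{ista}}\le c_{H,\mathrm{admm}}, \tag{14}$$

with equality when the ADMM network also has $\gamma=0$ and $u^0=0$. For common values of $\lambda_0$ and $\mu$, the threshold (9) is thus at least as large for ISTA. This recovers the comparison of bounds in [6]. It compares sufficient conditions, and does not show that ADMM training fails above its threshold.

## 4. EXAMPLES

The following examples mark the scope of Theorem 1. They are not used in its proof.

**Conditions (A1) and (A2) cannot be dropped.** Take $P=1$, $y_1=0$, $z^0=u^0=0$ and $\sigma=\tanh$. The output vanishes for all weights, so a nonzero target cannot be fitted for any $R$. Some nondegeneracy is therefore required. Next, a solution in $\mathcal S$ forces $\sqrt{2\mathcal L(\mathbf w_0)}\le GR$, as noted in [11]. This fails for a distant target, again already for $P=1$. No limit on the sample number can replace these two conditions.

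**The order in $m$ needs a normalization.** Take ISTA with $\alpha=\rho=L=R=1$, $\mathbf w_0=0$ and $z^0=(1,\dots,1)^T$. Move the first row of $W_2^1$ in the unit direction $z^0/\sqrt m$. The first output is $\sigma(s\sqrt m)$, so $c_H\ge m|\sigma''(1)|$. Thus $O(\sqrt m)$ fails for unscaled tanh or sigmoid networks, although Lemma 1 and Theorem 1 still apply to them.

**The threshold is attainable, but local.** Suppose that (A1) holds and $\mathcal L(\mathbf w_0)>0$. Choose $\mu=\lambda_0/4$ and equality in (A2). Then (9) becomes

$$\mathcal L(\mathbf w_0)\le\frac{\lambda_0^2}{128\,P\,c_H^2},$$

which holds whenever the targets are close enough to the initial outputs. Conversely, with the constant (7), the inequalities $\sqrt{\lambda_0}\le G\le c$ force $R<1$, and (A2) then forces a small initial loss. Rescaling outputs and targets does not help, since it multiplies $c$ and $c_H$ by the same factor. We do not claim that $\lambda_0$ stays bounded below as the network grows.

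**A global guarantee for independent observations.** Step 2 uses only (11) and (A2), and sometimes (11) holds everywhere. The following is a last-layer argument in the spirit of [13].

Suppose that $Y=[y_1\cdots y_P]$ has linearly independent columns, so that $P\le n$, and let $s_Y>0$ be its least singular value. Suppose also that the output is $\rho z^L$ with $|\sigma'|\ge a>0$, or $\rho x^L$ with $a=1$. For $r=(r^{(1)};\dots;r^{(P)})$,

$$\nabla_{W_1^L}\varphi_r=\alpha\rho\,[D_1r^{(1)}\ \cdots\ D_Pr^{(P)}]\,Y^T,$$

where $D_p=\operatorname{diag}\sigma'(x_p^L-u_p^{L-1})$ in the first case and $D_p=I$ in the second. The Frobenius norm of this matrix is at least $\alpha\rho a s_Y\|r\|$. Hence (11) holds at every $\mathbf w$, with $\mu=(\alpha\rho a s_Y)^2$.

Choose any $R$ satisfying (A2). Lemma 1 makes $G$ and $\beta$ finite, so both bulleted conclusions of Theorem 1 hold for every initialization and all targets, without (9). This applies to both networks with the smoothed soft threshold

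$$\sigma(s)=\log(1+e^{s-\lambda})-\log(1+e^{-s-\lambda}),$$

for which $\sigma'\ge1/(1+e^\lambda)$.

## 5. CONCLUSION

Under the kernel and radius conditions (A1)–(A2), the optimization guarantee for smooth unfolded ISTA and ADMM networks follows from two short inductions. The first runs over layers and bounds the Hessian through the quantity (8). The second runs over epochs and uses (13) to obtain both the linear rate and an interpolating solution. It would be interesting to know whether a comparably short argument gives global convergence when the samples outnumber the dimension of the observations.

## 6. REFERENCES

[1] V. Monga, Y. Li, and Y. C. Eldar, "Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing," *IEEE Signal Process. Mag.*, vol. 38, no. 2, pp. 18–44, 2021.

[2] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *Proc. ICML*, 2010.

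[3] Y. Yang, J. Sun, H. Li, and Z. Xu, "ADMM-CSNet: A deep learning approach for image compressive sensing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 3, 2020.

[4] C. Liu, L. Zhu, and M. Belkin, "Loss landscapes and optimization in over-parameterized non-linear systems and neural networks," arXiv:2003.00307.

[5] C. Liu, L. Zhu, and M. Belkin, "On the linearity of large non-linear models: when and why the tangent kernel is constant," arXiv:2010.01092.

[6] W. Pu, Y. C. Eldar, and M. R. D. Rodrigues, "Optimization guarantees for ISTA and ADMM based unfolded networks," in *Proc. IEEE ICASSP*, 2022.

[7] S. B. Shah, P. Pradhan, W. Pu, R. Randhi, M. R. D. Rodrigues, and Y. C. Eldar, "Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding," arXiv:2309.06195.

[8] C. Herrera, F. Krach, and J. Teichmann, "Local Lipschitz bounds of deep neural networks," arXiv:2004.13135.

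[9] V. Roulet and Z. Harchaoui, "An elementary approach to convergence guarantees of optimization algorithms for deep networks," arXiv:2002.09051.

[10] M. Wong, C. Xu, J. Li, and Y. Lu, "On the depth transfer of neural optimizers via L-smoothness," arXiv:2610.14344.

[11] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?," arXiv:1812.10004.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[13] Q. Nguyen, "On the proof of global convergence of gradient descent for deep ReLU networks with linear widths," arXiv:2101.09612.
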